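\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\veripb}{\textsc{VeriPB}\xspace}
\newcommand{\core}{\mathcal{C}}
\newcommand{\der}{\mathcal{D}}
\newcommand{\spec}{\mathcal{S}}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\lit}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\operatorname{#1}}
\newcommand{\lex}{\op{less}}
\newcommand{\poly}{\op{poly}}
\newcommand{\Sot}{\mathsf{S}^1_2}
\newcommand{\Tot}{\mathsf{T}^1_2}

\title{Low-Overhead Proof Logging for Provably Sound Solvers\\ and Dynamic Symmetry Handling}
\author{Claude}
\date{Autonomous unpublished manuscript}

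\begin{document}
\maketitle

\begin{abstract}
Certified solving is practical only if proofs can be written and checked about as fast as problems are solved. This has been achieved one technique at a time, recently for logging static symmetry breaking by Anders et al.\ (2025), while general simulation results lose polynomial factors. We prove a general bound for their version of the \veripb proof system. Consider any SAT solver, given as a word RAM program, whose soundness is provable in the bounded arithmetic theory $\Tot(\alpha)$, where the oracle $\alpha$ describes the run. If it declares a formula of size $n$ unsatisfiable after $T$ steps with $S$ memory cells, then a refutation can be written and checked in $O(T)+\poly(S)$ word operations, and also in $O(T\log^6(ST))+\poly(n)$ word operations. For symmetric learning, conditional symmetries, branch-specific lex-leader constraints and reuse of subproofs, we give a direct translation with constant overhead and no additive term, relative to a log containing propagation hints and symmetry tests. No new proof rules are needed. All of these proofs are assembled after the search has finished.
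\end{abstract}

\section{Introduction}

A certifying solver has to justify each of its inferences in a fixed proof format. Whether this is feasible depends on polynomial factors: if a step that takes constant time needs a justification of linear length, then proof logging soon dominates the running time. Much research on proof logging therefore consists of finding cheap justifications for individual techniques, such as parity reasoning \citep{GN21}, pseudo-Boolean optimization \citep{Koops25} and symmetry breaking \citep{BGMN23}.

\citet{Anders25} removed a linear overhead from the certification of static symmetry breaking in \veripb by allowing auxiliary variables in the orders used for dominance reasoning. They left open how to log symmetry handling during search, including conditional symmetry breaking \citep{Gent05} and symmetric learning \citep{DBB17}. Symmetric learning shows the difficulty well. A solver that has learned a clause $C$ and knows a symmetry $\sigma$ of the input obtains the image of $C$ under $\sigma$ in time $O(|C|)$, but the obvious justification repeats the entire derivation of $C$. \citet{TD20} made this inference, which goes back to \citet{Krish85}, a rule of a dedicated format. That format supports neither symmetry breaking nor inprocessing \citep{BGMN23}.

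Proof complexity has general answers to such questions. Extended resolution simulates the substitution rule \citep{Dowd85,KP89} and captures reasoning with polynomial-time concepts \citep{Cook75}. \citet{KT24} showed that dominance with lexicographic orders captures the stronger theory $\Tot$, which has induction for NP predicates. However, these are polynomial simulations. They bound the proof by a polynomial in the length of the run, and so do not say whether a single format can serve all solvers with little overhead.

In this work, we show that \veripb can do so for every solver whose soundness is provable in $\Tot(\alpha)$, where $\alpha$ is an oracle for the run. This includes solvers verified in that theory by a loop invariant in NP or coNP. Suppose that such a solver declares a CNF formula of size $n$ unsatisfiable after $T$ steps on a word RAM with $S$ cells. Then a refutation can be written and checked within either of the bounds
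\[
O(T)+\poly(S)\qquad\text{and}\qquad O(T\log^6(ST))+\poly(n)
\]
on the number of word operations (Theorem~\ref{thm:solvers}). The additive term pays for the correctness argument, once for the whole run. The overhead is thus constant when the running time exceeds a fixed polynomial in the memory size, and polylogarithmic, for any memory size, when it exceeds a fixed polynomial in the input size. A consequence is a speed-up theorem: a verified logger with $\poly(S)$ overhead per step, whose proof state is determined by the solver state and which uses at most one lexicographic order, can be replaced by a logger of total cost $O(T)+\poly(S)$ (Corollary~\ref{cor:speedup}).

For dynamic symmetry handling we remove the additive term. We define a log format in which each symmetry is tested once and can then be applied to a clause $C$ at cost $|C|$. The format also expresses conditional symmetries, lex-leader constraints with a different order in each branch, and reuse of subproofs under substitution. Every such log translates into \veripb in linear time, and the result can be checked in linear time (Theorem~\ref{thm:logs}). For CNF decision problems, and allowing a pass over the finished log, this answers the question of \citet{Anders25}.

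The main idea is to put the \emph{whole run of the solver} into the specification of the order. For symmetric learning, an assignment is smaller if it falsifies the premise of an earlier symmetry inference. If a model falsified the image of a learned clause, then its symmetric counterpart would falsify the clause itself and so be smaller. One application of the dominance rule excludes this for all inferences at once. The technical work lies in making the circuits involved, \emph{and the proofs about them}, of linear or nearly linear size.

Several ingredients are known. Running a local search by the dominance rule is due to \citet{KT24}, and passing from a false line to an earlier false line underlies the simulations of substitution cited above. The correspondence between local search and strategies that remember a few oracle answers is used by \citet{PT26} and \citet{FGPR26}. Our encodings of runs use path copying \citep{DSST89}, offline memory checking in the spirit of \citet{Blum94}, and tabulation as in the Four Russians method \citep{ADKF70}.

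Section~\ref{sec:prelim} fixes the proof system and the cost model, and Section~\ref{sec:orders} develops two basic tools. Section~\ref{sec:dynamic} treats dynamic symmetry handling and Section~\ref{sec:solvers} general solvers. Section~\ref{sec:conclusion} discusses limitations. Appendix~\ref{app:gadgets} contains the proofs of two lemmas about circuits.

\section{Preliminaries}\label{sec:prelim}

We write $[R]=\{0,\dots,R-1\}$ and count the constants $0$ and $1$ as literals. The input $F$ is always a CNF formula. The size $|C|$ of a constraint is its number of terms plus one, and $|F|$ is the total size of the clauses of $F$. A substitution $\sigma$ maps variables to literals, and $C\uh_\sigma$ is the result of applying it to $C$. It \emph{touches} a constraint that contains a variable of $\op{supp}(\sigma)=\{y:\sigma(y)\neq y\}$. Expressions such as $g\to(\ell\leftrightarrow\ell')$ stand for the corresponding clauses.

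\subsection{The \veripb Proof System}

We use the system of \citet{Anders25}, which extends that of \citet{BGMN23}. A proof maintains a set $\core$ of core constraints, initially $F$, and a set $\der$ of derived constraints, initially empty. It is a refutation if it derives $\bot$. Implied constraints are derived by cutting planes steps and by reverse unit propagation (RUP), and we write $\vdash$ for such derivations.

An order consists of two formulas $\spec(\vec u,\vec v,\vec a)$ and $\ord(\vec u,\vec v,\vec a)$. The \emph{specification} $\spec$ defines the auxiliary variables $\vec a$; any sequence of gate definitions is a valid specification. The order can be loaded on a list of variables $\vec x$ when $\der$ is empty, given proofs of
\begin{gather}
\spec(\vec u,\vec u,\vec a)\vdash\ord(\vec u,\vec u,\vec a),\label{eq:refl}\\
\spec(\vec u,\vec v,\vec a)\cup\ord(\vec u,\vec v,\vec a)\cup
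\spec(\vec v,\vec w,\vec b)\cup\ord(\vec v,\vec w,\vec b)\cup
\spec(\vec u,\vec w,\vec c)\vdash\ord(\vec u,\vec w,\vec c).\label{eq:trans}
\end{gather}
The \emph{dominance rule} adds a constraint $C$ to $\der$, given a substitution $\omega$ and proofs of
\begin{gather}
\core\cup\der\cup\{\neg C\}\cup\spec(\vec x\uh_\omega,\vec x,\vec a)\vdash
\core\uh_\omega\cup\ord(\vec x\uh_\omega,\vec x,\vec a),\label{eq:dom1}\\
\core\cup\der\cup\{\neg C\}\cup\spec(\vec x,\vec x\uh_\omega,\vec a)\cup
\ord(\vec x,\vec x\uh_\omega,\vec a)\vdash\bot.\label{eq:dom2}
\end{gather}
Neither $C$ nor $\omega$ may mention $\vec a$. The \emph{redundance rule} has only the first obligation, with $(\core\cup\der\cup\{C\})\uh_\omega$ in place of $\core\uh_\omega$. As in the checkers of \citet{Anders25}, its order goal is skipped when $\omega$ moves no variable of $\vec x$.

\paragraph{Cost.}
Identifiers and coefficients count as single words. The constraints added by our constructions have bounded coefficients. A cutting planes step costs the size of its operands and result. A RUP step comes with hints, and costs the size of its conclusion and the hinted constraints. A strengthening step costs the size of its conclusion, its witness and the constraints touched by the witness, plus the cost of its subproofs, plus the size of the order unless the order goal is skipped. Defining an order costs its size and its subproofs. Up to a constant factor, the total \emph{cost} bounds both the length of a proof and the time to check it. When we derive something at cost $O(m)$, the derivation can also be constructed in $O(m)$ word operations.

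\subsection{Circuits in Proofs}

A \emph{gate} is a fresh variable defined as a Boolean function of at most three literals. Its defining clauses are introduced by redundance at constant cost. The size of a circuit is its number of gates, inputs and outputs. Wide conjunctions and disjunctions are chains of gates, and their usual defining clauses can be derived at linear cost. We write $\lit{C}$ for the disjunction of the literals of a clause $C$.

A clause implied by a bounded number of available clauses over a bounded number of variables can be derived at constant cost. We call this a \emph{local step}. Suppose that a literal $g$ implies that two copies of a circuit have equivalent inputs. Then $O(1)$ local steps per gate show that $g$ implies the equivalence of all corresponding gates. We call this \emph{congruence}, or \emph{evaluation} if one copy has constant inputs.

For lists $\vec p,\vec q$ of $N$ literals, the comparator is defined by
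\begin{equation}\label{eq:less}
\lex_{N+1}(\vec p,\vec q)=0,\qquad
\lex_i(\vec p,\vec q)=\op{majority}\bigl(\neg p_i,\;q_i,\;\lex_{i+1}(\vec p,\vec q)\bigr).
\end{equation}
Thus $\lex_i$ says that $(p_i,\dots,p_N)$ is lexicographically smaller than $(q_i,\dots,q_N)$. We write $\lex$ for $\lex_1$.

\subsection{Bounded Arithmetic}

This subsection is needed only for Section~\ref{sec:solvers}. The theories $\Sot(\alpha)\subseteq\Tot(\alpha)$ of \citet{Buss86} are taken with symbols for all polynomial-time functions with oracle $\alpha$. Both have induction for $\Sigma^b_1(\alpha)$ formulas, which express $\mathrm{NP}^\alpha$ predicates. In $\Sot(\alpha)$ an induction has polynomially many steps, whereas in $\Tot(\alpha)$ it runs up to a number given in binary. The latter theory also proves induction for $\Pi^b_1(\alpha)$ formulas and the least number principle for $\Sigma^b_1(\alpha)$ formulas. Proofs in either theory remain valid if $\alpha$ is replaced by a polynomial-time predicate, which may have parameters and use another oracle.

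\begin{fact}[\citealp{Cook75,Buss86}]\label{fact:cook}
Let $\theta$ be a polynomial-time predicate such that $\Sot$ proves $\forall v\,\theta(v)$. Given any $m$ literals, we can define the circuit for $\theta$ on these literals and derive its output at cost $\poly(m)$, using only gates and resolution steps.
\end{fact}

The choice of circuits is immaterial as long as they are uniform and $\Sot$ proves them correct. This holds for the comparators, multiplexers and arithmetic circuits used below. It also holds for the sorting network of \citet{Batcher68}, whose correctness follows by induction on its levels with a polynomial-time hypothesis.

\begin{fact}[\citealp{BK94,BB09}]\label{fact:pls}
Let $\varphi$ be a polynomial-time oracle predicate such that $\Tot(\alpha)$ proves $\forall v\,\exists i\,\varphi(v,i)$. There are a polynomial $p$ and polynomial-time oracle functions $\op{next}$, $\op{val}$ and $\op{out}$, with parameter $v$, such that $\Sot(\alpha)$ proves for every string $y$ of length $p(|v|)$ that $\op{next}(y)$ has the same length and that
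\[
\op{val}(\op{next}(y))<\op{val}(y)\quad\text{or}\quad\varphi(v,\op{out}(y)).
\]
\end{fact}

This is the relativized, formalized witnessing theorem for polynomial local search. We have eliminated the feasibility predicate by giving infeasible strings a maximal value and sending them to the initial solution.

\section{Strengthening with Orders Defined by Circuits}\label{sec:orders}

\subsection{Keys}

Auxiliary variables let us compare two assignments by \emph{keys} that an arbitrary circuit computes from them. The dominance rule then shows that a model computed from the current one does not have a smaller key.

\begin{lemma}\label{lem:min}
Let $\vec x$ contain the variables of $F$, and let $P$ be a circuit on $\vec x$. At cost $O(|\vec x|+|P|)$ we can define and load an order on $\vec x$ with the following property. Suppose that later $\core=F$ and the clauses $F(\vec x')$ have been derived for some list of literals $\vec x'$. Then one dominance step derives $\neg\lex(P(\vec x'),P(\vec x))$, at a cost linear in $|\vec x|+|P|$ and the size of $\core\cup\der$.
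\end{lemma}

\begin{proof}
The specification defines $P(\vec u)$, $P(\vec v)$ and the comparator $\lex(P(\vec v),P(\vec u))$. The formula $\ord$ states that the comparator outputs $0$.

For \eqref{eq:refl}, congruence identifies the two copies of $P(\vec u)$, and local steps give $\neg\lex_i$ for decreasing $i$. For \eqref{eq:trans}, congruence identifies the two copies of each of $\vec p=P(\vec u)$, $\vec q=P(\vec v)$ and $\vec r=P(\vec w)$. We then derive
\[
\lex_i(\vec r,\vec p)\to\lex_i(\vec r,\vec q)\vee\lex_i(\vec q,\vec p)
\]
for decreasing $i$. Each is a local step: if $p_i=q_i=r_i$ the clause reduces to the one for $i+1$, and otherwise it holds by \eqref{eq:less}. The three comparators are those of the three specifications, so no further variables are needed.

For the dominance step, define $P(\vec x)$, $P(\vec x')$ and $\lambda=\lex(P(\vec x'),P(\vec x))$ in $\der$. Take $C=\neg\lambda$ and $\omega\colon\vec x\mapsto\vec x'$. The goals $\core\uh_\omega=F(\vec x')$ are available. Congruence identifies the keys in the specification with those in $\der$. The order goal in \eqref{eq:dom1} follows from $\lambda$ and the clauses $\neg\lex_i(\vec p,\vec q)\vee\neg\lex_i(\vec q,\vec p)$ for these two keys, which local steps give for decreasing $i$. In \eqref{eq:dom2}, the formula $\ord$ says that a copy of $\lambda$ is false, which contradicts $\lambda$ by congruence.
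\end{proof}

\subsection{Counters}

We will often select one of many cases. Binary indices would cost a logarithmic factor, so we use unary ones. A \emph{counter} $\kappa$ with range $[R]$ consists of literals $\lit{\kappa\le i}$ for $-1\le i<R$, the first being $0$ and the last $1$, together with derived clauses $\lit{\kappa\le i-1}\to\lit{\kappa\le i}$. We write $\lit{\kappa=i}$ for the gate $\lit{\kappa\le i}\wedge\neg\lit{\kappa\le i-1}$. The counter $\op{first}(\ell_0,\dots,\ell_{R-1})$ is defined by $\lit{\kappa\le i}=\lit{\kappa\le i-1}\vee\ell_i$ for $0\le i<R-1$.

\begin{lemma}\label{lem:counter}
Let $\kappa$ be a counter with range $[R]$.
\begin{enumerate}
\item \emph{Case analysis.} From $\lit{\kappa=i}\to C$ for all $i$, where $C$ is a clause of bounded size, we can derive $C$ at cost $O(R)$.
\item \emph{Multiplexing.} Given literals $\ell_0,\dots,\ell_{R-1}$, we can define a literal $y$ and derive all clauses $\lit{\kappa=i}\to(y\leftrightarrow\ell_i)$ at cost $O(R)$.
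\item \emph{Mapping.} Given $f\colon[R]\to[V]$, we can define a counter $\mu$ with range $[V]$ and derive all clauses $\lit{\kappa=i}\to\lit{\mu=f(i)}$ at cost $O(R+V)$.
\end{enumerate}
Moreover, given a list $\vec a$ of $l\ge1$ literals, we can at cost $O(2^l l)$ define a counter $\kappa$ with range $[2^l]$ and derive that $\lit{\kappa=i}$ holds exactly when $\vec a$ is the binary representation of $i$.
\end{lemma}

The proof is in Appendix~\ref{app:gadgets}. The third item stores a word of $\log V$ bits at constant cost, with a proof that it is retrieved correctly.

\section{Efficient Proof Logging for Dynamic Symmetry Handling}\label{sec:dynamic}

\subsection{Symmetry Logs}

We first describe what the solver records. Fix a list $\vec x$ of \emph{inputs} containing the variables of $F$. For a substitution $\sigma$ with support in $\vec x$, let
\[
\|\sigma\|=1+|\op{supp}(\sigma)|+\sum_{K\in F\text{ touched by }\sigma}|K|.
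\]
This is the amount of data inspected when testing that $\sigma$ is a symmetry of $F$.

\begin{definition}\label{def:log}
A \emph{symmetry log} for $F$ starts with the clauses of $F$ as its lines and continues with steps of the following kinds.
\begin{enumerate}
\item \emph{Gate.} Define a gate and add its defining clauses. The cost is $1$.
\item \emph{Inference.} Add a line by a cutting planes step or a RUP step with hints, at the usual cost.
\item \emph{Declaration.} Declare a substitution $\sigma$ from inputs to literals over inputs and earlier gates. For every $K\in F$ touched by $\sigma$, the clause $K\uh_\sigma$ must be a tautology or contain a cited earlier line. The \emph{domain} of $\sigma$ is initially $\vec x$. The cost is $\|\sigma\|$.
\item \emph{Copy.} Let $g=\phi(\vec\ell)$ be a gate outside the domain of a declared $\sigma$, with arguments in that domain, and let $g^*=\phi(\vec\ell\uh_\sigma)$ be a gate. Add $g$ to the domain, with $\sigma(g)=g^*$. The cost is $1$.
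\item \emph{Substitution.} From a clause $C$ over the domain of a declared $\sigma$, infer $C\uh_\sigma$. The cost is $|C|$.
\item \emph{Descent.} Let $c,z_1,\dots,z_k$ be literals over the domain of a declared $\sigma$. From the lines $c\vee\neg\sigma(c)$ and $c\vee\lex(\vec z\uh_\sigma,\vec z)$, infer $c$. The cost is $k+1$.
\end{enumerate}
The cost of the log is $|F|+|\vec x|$ plus the costs of its steps.
\end{definition}

Every line holds in every model of $F$ once the gates are evaluated. For descent, the premises say that $\sigma$ turns a model falsifying $c$ into another such model with a smaller value of $\vec z$. The list $\vec z$ can be chosen anew in each step.

Symmetric learning consists of declarations followed by substitution steps. Methods that prune with symmetric images of nogoods \citep{GS00} make the same inference. A product of declared generators can either be declared itself or be applied one factor at a time.

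\subsection{Selecting a Substitution}

The witness of our dominance step must choose among all declared substitutions. The difficulty is to prove cheaply that a variable is \emph{unchanged} by the chosen substitution when many other substitutions move it. Let $\op{ok}(\sigma)$ be the conjunction of the literals $\lit{K\uh_\sigma}$ over all $K\in F$ touched by $\sigma$.

\begin{lemma}\label{lem:select}
Let $\sigma_0,\dots,\sigma_{r-1}$ be substitutions from inputs to existing literals, let $\kappa$ be a counter with range $[J]$, and let $f\colon[J]\to[r]$. Suppose that $\lit{\kappa=j}\to\op{ok}(\sigma_{f(j)})$ has been derived for all $j$. Using gates and inferences of cost $O(J+\sum_k\|\sigma_k\|)$, we can define literals $s_k$ and $\vec x'$, and derive $F(\vec x')$ and all clauses $\lit{\kappa=j}\to s_{f(j)}$. Here $y'=y$ for inputs $y$ moved by no $\sigma_k$. For any given list of pairs $(k,y)$ with $y$ an input, we can also derive
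\begin{equation}\label{eq:agree}
s_k\to(y'\leftrightarrow\sigma_k(y))
\end{equation}
at constant additional cost per pair.
\end{lemma}

The proof is in Appendix~\ref{app:gadgets}.

\subsection{Translating a Log}

\begin{theorem}\label{thm:logs}
A symmetry log of cost $m$ that derives $\bot$ from a CNF formula $F$ can be translated in time $O(m)$ into a \veripb refutation of $F$ of cost $O(m)$.
\end{theorem}

\begin{proof}
The refutation has a prologue, which ends with a dominance step, followed by a replay of the log. Call the substitution and descent steps \emph{special}, and number them $0,\dots,J-1$. Let $\sigma_0$ be the identity and let $\sigma_1,\sigma_2,\dots$ be the declared substitutions. Special step $j$ uses $\sigma_{f(j)}$ and has conclusion $E_j$. Put $f(J)=0$.

\paragraph{The key.}
Give each special step a block of literals. A substitution step with premise $C$ has the block $(\lit{C})$. A descent step has the block $(c\vee z_1,\dots,c\vee z_k)$. The circuit $P$ contains all gates of the log and of the blocks, and its output $p_1,\dots,p_N$ is the concatenation of the blocks in order. Then $|P|=O(m)$.

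\paragraph{The prologue.}
Load the order of Lemma~\ref{lem:min} and define $P(\vec x)$. Define
\[
e_j=\op{ok}(\sigma_{f(j)})\wedge\neg\lit{E_j},\qquad
\kappa=\op{first}(e_0,\dots,e_{J-1},1).
\]
The hypothesis of Lemma~\ref{lem:select} follows by local steps, so we obtain $\vec x'$ and $F(\vec x')$. Define $P(\vec x')$, marking its gates by primes, and let $\lambda_i=\lex_i(\vec p\,',\vec p)$. Lemma~\ref{lem:min} gives $\neg\lambda_1$. All of this costs $O(m)$.

By \eqref{eq:less}, local steps perform the inference
\begin{equation}\label{eq:advance}
\neg\lambda_i,\ p_i\ \vdash\ p'_i,\ \neg\lambda_{i+1}.
\end{equation}
Thus facts recorded in the key pass from $\vec x$ to $\vec x'$, provided that they are proved in order.

\paragraph{Replaying ordinary steps.}
The gates are already defined, and inference steps are copied. At the declaration of $\sigma_k$ we derive the unit clause $\op{ok}(\sigma_k)$ from the cited lines, at cost $O(\|\sigma_k\|)$. At a copy step for $\sigma_k$ and $g$, local steps derive \eqref{eq:agree} for $y=g$ from \eqref{eq:agree} for the arguments of $g$. Hence \eqref{eq:agree} is available at constant cost for every variable in the current domain of $\sigma_k$.

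\paragraph{Replaying special steps.}
Before special step $j$ we will have derived all earlier lines and the units $\neg\lit{\kappa\le j-1}$ and $\neg\lambda_i$, where $i$ is the first position of block $j$. Write $\sigma=\sigma_{f(j)}$ and $s=s_{f(j)}$. Since $\op{ok}(\sigma)$ is known, the falsity of $E_j$ would imply $\lit{\kappa=j}$. A local step therefore gives
\begin{equation}\label{eq:either}
\lit{E_j}\vee s.
\end{equation}

For a substitution step, the premise $C$ gives $p_i$. By \eqref{eq:advance} we get $p'_i$, and hence the primed clause $C'$. One RUP step using \eqref{eq:agree} for the variables of $C$ yields $s\to C\uh_\sigma$. With \eqref{eq:either} this gives $E_j$. The cost is $O(|C|)$.

For a descent step, \eqref{eq:either} reads $c\vee s$. Together with \eqref{eq:agree} and the premise $c\vee\neg\sigma(c)$, it gives $\neg c\to\neg c'$. So for $1\le h\le k$ local steps give
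\[
\neg c\to(p_{i+h-1}\leftrightarrow z_h),\qquad
\neg c\to(p'_{i+h-1}\leftrightarrow\sigma(z_h)).
\]
Because majority is monotone, further local steps give
\[
\neg c\wedge\lex_h(\vec z\uh_\sigma,\vec z)\to\lambda_{i+h-1}
\qquad(h=k+1,k,\dots,1).
\]
The case $h=1$, the second premise and $\neg\lambda_i$ yield $c$. All literals of the block now follow, and we apply \eqref{eq:advance} along it. The cost is $O(k+1)$.

In both cases $E_j$ gives $\neg e_j$ and then $\neg\lit{\kappa\le j}$, which restores the invariant. Every step is replayed at a constant multiple of its cost, and the replay reaches $\bot$.
\end{proof}

The key can have $\Theta(m)$ bits. Comparing such keys by one inequality with exponential coefficients would make this construction quadratic in bit size.

\subsection{Conditional Symmetries, Local Orders and Subproofs}

We say that a substitution $\sigma$ on the inputs \emph{preserves $F$ under} a literal $a$ if $a\to K\uh_\sigma$ is a line for every $K\in F$ touched by $\sigma$. Typically $a$ is the conjunction of the decisions at a search node, and $\sigma$ is a symmetry of the formula that remains there.

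\begin{corollary}\label{cor:rules}
The following inferences can be made in a symmetry log, in any combination. They can therefore be certified in \veripb within the stated costs.
\begin{enumerate}
\item \emph{Conditional symmetric learning.} Let $\sigma$ preserve $F$ under $a$. After a one-time cost $O(\|\sigma\|)$, we can infer $a\to C\uh_\sigma$ from any derived clause $C$ over the inputs at cost $O(|C|)$.
\item \emph{Local symmetry breaking.} Let $A$ be a circuit on the inputs with outputs $a,\vec z$. For $1\le i\le r$, let $\sigma_i$ preserve $F$ under $a$, let $a^i,\vec z^{\,i}$ be the outputs of $A(\vec x\uh_{\sigma_i})$, and let $a\to a^i$ be a line. Suppose that $a$ has been refuted under the lex-leader constraints, that is,
\[
a\to\lex(\vec z^{\,1},\vec z)\vee\dots\vee\lex(\vec z^{\,r},\vec z)
\]
is a line. Then we can infer $\neg a$ at cost $O(r|A|+\sum_i\|\sigma_i\|)$.
\item \emph{Reuse of subproofs.} Suppose that gates and clausal RUP steps of total cost $m$ derive a clause $C(\vec y)$ from a CNF formula $H(\vec y)$. After a one-time cost $O(m+|H|+|C|)$, we can infer $C(\vec\ell)$ from lines $H(\vec\ell)$, for any literals $\vec\ell$, at cost $O(|H|+|C|)$.
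\end{enumerate}
\end{corollary}

\begin{proof}
1. For $y\in\op{supp}(\sigma)$, let $\tau(y)$ be a gate equal to $\sigma(y)$ if $a$ holds and to $y$ otherwise. For each touched $K$, splitting on $a$ derives $K\uh_\tau$ at cost $O(|K|)$. Declare $\tau$. From $C$, substitution gives $C\uh_\tau$, and one RUP step gives $a\to C\uh_\sigma$.

2. Let $\kappa=\op{first}(a\wedge\lex(\vec z^{\,1},\vec z),\dots,a\wedge\lex(\vec z^{\,r},\vec z),1)$. Apply Lemma~\ref{lem:select} inside the log, selecting $\sigma_1,\dots,\sigma_r$ in the first $r$ cases and the identity in the last. Its hypothesis follows from the clauses $a\to\op{ok}(\sigma_i)$. Declare $\tau\colon\vec x\mapsto\vec x'$ and extend it to $A$ by gate and copy steps. In each of the first $r$ cases, congruence gives $\tau(a)$ and $\lex(\vec z\uh_\tau,\vec z)$ at cost $O(|A|)$. In the last case, the assumed line gives $\neg a$. Case analysis yields both premises of a descent step with $c=\neg a$.

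3. Take $\vec y$ to be new inputs, and let $h$ be the output of a circuit for $H(\vec y)$. Adding $\neg h$ to the hypotheses and inferred clauses of the subproof gives a derivation of $h\to C$. To use it, declare $\sigma\colon\vec y\mapsto\vec\ell$, which touches no clause of $F$, and copy the circuit for $h$. The lines $H(\vec\ell)$ give $\sigma(h)$, and substitution gives $\sigma(h)\to C(\vec\ell)$.
\end{proof}

\section{Efficient Proof Logging for Provably Sound Solvers}\label{sec:solvers}

\subsection{Solvers and Soundness}

A \emph{solver} is a fixed program for a word RAM with word size $w$ and $S=2^w$ cells. Its control state $c$ consists of a constant number of words. In one step it reads the value $v$ of cell $\op{addr}(c)$, computes $(c',v')=\delta(c,v)$, writes $v'$ to that cell and enters state $c'$. The functions $\op{addr}$ and $\delta$ are built from the usual word operations and have circuits of size $O(w^2)$. Initially the memory holds the $n\le S$ words encoding $F$, followed by zeros. After reporting its answer the solver idles. Constants and polynomials in this section may depend on the solver and its soundness proof.

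Let $\op{Run}^\alpha(F,S,T)$ be the $\Pi^b_1(\alpha)$ formula saying that $\alpha$ lists control states $c_t$ and cell contents $m_t(a)$, for $t\le T$ and $a<S$, which satisfy the initial conditions and the transition rule, and that $c_T$ reports unsatisfiability. We assume $T\ge2$.

\begin{definition}\label{def:sound}
A solver is \emph{provably sound} if $\Tot(\alpha)$ proves that $\op{Run}^\alpha(F,S,T)$ implies that $F$ is unsatisfiable, with $S$ and $T$ given in binary. It is \emph{weakly provably sound} if this is provable with $S$ given in unary.
\end{definition}

In the first case, the proof can quantify over times, cells, clauses and assignments to $F$. In the second, it can also treat a whole memory state as one object. It suffices to have a $\Sigma^b_1(\alpha)$ or $\Pi^b_1(\alpha)$ loop invariant whose verification conditions are provable in $\Tot(\alpha)$. For example, ``every stored constraint holds in every model of $F$'' is a $\Pi^b_1(\alpha)$ formula when the constraints are over the variables of $F$ and can be evaluated in polynomial time. With $S$ in unary, ``the stored formula is satisfiable'' is a $\Sigma^b_1(\alpha)$ formula even if the solver introduces variables. An invariant may also refer to the lexicographically least model of $F$, as is natural for symmetry breaking.

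\subsection{Refutations from Tables}

We will store the run in a \emph{table} $W$ with $L=2^l$ rows of $b$ bits. A \emph{lookup} $\op{row}(\vec a)$ converts the $l$ address literals $\vec a$ to a counter and multiplexes each of the $b$ columns. By Lemma~\ref{lem:counter}, defining it costs $O(L(b+l))$. Afterwards, if a literal implies that $\vec a$ has a particular value, we can derive that it implies the values of any $k$ output bits at cost $O(l+k)$.

A soundness proof may inspect polynomially many rows, and a lookup for each would multiply the cost by that polynomial. To avoid this, we let the dominance rule fetch the rows one at a time, and we validate all fetched rows together.

\begin{lemma}\label{lem:table}
Let $\op{Test}^\beta(U,i)$ be a polynomial-time predicate with oracle access to a table $\beta$. The string $U$ encodes $F$, the numbers $l$ and $b$ in unary, and possibly other parameters. Suppose that $\Tot(\beta)$ proves that $F$ is unsatisfiable if $\op{Test}^\beta(U,i)$ holds for all $i\in[L]$.

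Fix $U$ and a table $W$. Suppose that for any $l$ literals representing $i$ we can, at cost $X$, define a circuit for $\op{Test}^W(U,i)$ that reads $W$ through $d\ge1$ lookups, and derive its output. Then $F$ has a \veripb refutation of cost
\[
O\bigl(X+dL(b+l)\log^2|U|\bigr)+\poly(|U|).
\]
\end{lemma}

\begin{proof}
Let $x$ denote an assignment to the variables of $F$. Fact~\ref{fact:pls} gives functions, with parameters $U$ and $x$, for which $\Sot(\beta)$ proves
\begin{equation}\label{eq:pls}
x\models F\ \wedge\ \op{Test}^\beta(U,\op{out}(y))\ \to\ \op{val}(\op{next}(y))<\op{val}(y).
\end{equation}
Let $A(y)$ be the oracle algorithm that computes $\op{val}(y)$, $\op{next}(y)$, $\op{val}(\op{next}(y))$, $\op{out}(y)$ and the test at $\op{out}(y)$, in this order. It queries at most $Q=\poly(|U|)$ rows, where $Q$ is a power of two.

\paragraph{Validating many rows.}
Split $W$ into pages $W_0,W_1,\dots$ of $\min(Q,L)$ consecutive rows, each viewed as a list of address--value pairs. Let $\op{page}(p)$ be a lookup in the table of pages, returning the rows together with the addresses determined by $p$. For a list $\rho$ of at most $Q$ address--value pairs and a page $Z$, let $\op{comp}(\rho,Z)$ say that $\rho\cup Z$ is a partial function. Sorting by address with Batcher's network and comparing neighbours gives a circuit for $\op{comp}$ of size $O(Q(b+l)\log^2Q)$. The circuit
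\[
\op{all}(\rho)=\bigwedge\nolimits_j\op{comp}(\rho,W_j)
\]
therefore has size $O(Y)$, where $Y=(L+Q)(b+l)\log^2Q$. For arbitrary lists of literals representing $\rho$, $p$ and $a$, each of the following can be derived at cost $O(Y)$.
\begin{enumerate}
\item[(i)] $\op{all}(\rho)\to\op{comp}(\rho,\op{page}(p))$.
\item[(ii)] $\op{comp}(\rho,\op{page}(p^*))\to\op{all}(\rho)$, for a suitable $p^*$ defined from $\rho$.
\item[(iii)] If address $a$ lies in page $p$, then $\op{row}(a)$ is the corresponding entry of $\op{page}(p)$.
\end{enumerate}
For (i), use case analysis on $p$. In case $j$, evaluate the page lookup and use congruence with the $j$th conjunct of $\op{all}(\rho)$. For (ii), take the counter $\op{first}$ of the negated conjuncts, obtain its binary representation $p^*$ by multiplexing, and argue in the same way. The selected conjunct can be true only in the last case, where all earlier conjuncts are true. For (iii), select the entry by multiplexing and use case analysis on $a$. Each case evaluates only the addresses and $b$ output bits of each lookup, and so costs $O(b+l)$.

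\paragraph{States and keys.}
Introduce new variables encoding a \emph{state} $(y,\rho)$. The state is \emph{good} if $\op{all}(\rho)$ holds and $\rho$ is a partial transcript of $A(y)$, meaning that each address in $\rho$ is the query asked after receiving the preceding answers. A good state has key $(0,\gamma,Q-|\rho|)$. Here $\gamma=\op{val}(y)$ if the transcript covers that computation, and otherwise $\gamma$ is a fixed number larger than all values. Every other state has key $(1,0,0)$. The successor $(y',\rho')$ is defined as follows.
\begin{enumerate}
\item If the state is not good, $y'$ is the zero string and $\rho'$ is empty.
\item If it is good and $A(y)$ asks a further query $a$, then $y'=y$ and $\rho'$ is $\rho$ followed by $(a,\op{row}(a))$.
\item If it is good and the transcript is complete, then $y'=\op{next}(y)$ and $\rho'$ is the part of $\rho$ that computes $\op{val}(y')$.
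\end{enumerate}
This takes one lookup. Let $i$ be $\op{out}(y)$ as determined by $\rho$ in the third case, and $0$ otherwise. Derive $\op{Test}^W(U,i)$ at cost $X$.

\paragraph{The key decreases.}
For each of the $d+1$ row lookups, derive (i) for $\rho$ and the page of its address, and (iii) for that address and page. Derive (ii) for $\rho'$. For the resulting $p^*$, derive (i) for $\rho$ and (iii) for the address $a$ of the second case. This costs $O(dY)$.

These facts imply that the successor is good. Indeed, $\rho'$ is a partial transcript by construction, and by (ii) it suffices that $\rho'\cup\op{page}(p^*)$ is a partial function. This is trivial in the first case and follows from (i) in the third. In the second, $\rho$ is compatible with $\op{page}(p^*)$ by (i). The new pair is compatible with that page by (iii), and with $\rho$ by (i) and (iii) for its own page.

The key clearly decreases in the first two cases. In the third, $\rho$ is a partial function by (i). By (i), (iii) and induction on the queries, the test recorded in $\rho$ receives the same answers as the circuit for $\op{Test}^W(U,i)$, so it accepts. Now apply \eqref{eq:pls} with $\beta$ replaced by $\rho$, extended by zeros. If $x\models F$, then $\gamma$ decreases.

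\paragraph{The refutation.}
Regard the lookup outputs, the index $p^*$ and the bits $\op{all}(\rho)$ and $\op{all}(\rho')$ as free variables. The preceding two paragraphs are then an $\Sot$ proof of a polynomial-time statement about $\poly(|U|)$ bits, which does not mention $W$. The statement says that $x\models F$, the listed instances of (i)--(iii) and acceptance of the test together imply that the key decreases. Fact~\ref{fact:cook} derives it at cost $\poly(|U|)$, and the literal expressing $x\models F$ follows from the clauses of $F$ at polynomial cost.

Finally, apply Lemma~\ref{lem:min} with the key circuit as $P$, loading its order at the start of the proof. The witness replaces the state by its successor and fixes $x$, so it preserves $F$. The lemma derives that the key does not decrease, and we obtain $\bot$.
\end{proof}

\subsection{Encoding the Run}

We apply Lemma~\ref{lem:table} to two encodings. The first records every step and works for any memory size.

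\begin{lemma}\label{lem:large}
If a provably sound solver reports unsatisfiability after $T$ steps, then $F$ has a \veripb refutation of cost $O(T\log^6(ST))+\poly(n)$.
\end{lemma}

\begin{proof}
Row $0$ holds $c_0$. For $1\le t\le T$, row $t$ holds $c_t$, the address $a_t$ and value $v_t$ written in step $t$, and pointers $\pi_{t,1},\dots,\pi_{t,w}$ to rows. Pad the table to a power of two. For any such table, define $i_0(t,a)=t$ and, writing $i=i_{j-1}(t,a)$,
\[
i_j(t,a)=\begin{cases}
i&\text{if $i=0$, or if $a$ and $a_i$ agree in bit $j$,}\\
\pi_{i,j}&\text{otherwise.}
\end{cases}
\]
Note that $i_j(t,a)$ depends only on the first $j$ bits of $a$. Its intended value is the last step up to $t$ that wrote to an address with this prefix. Let $m_t(a)$ be $v_i$ if $i=i_w(t,a)$ is nonzero, and the initial content of cell $a$ otherwise.

The test at $t\ge T$ accepts. The test at $t<T$ checks that $c_0$ is initial, that $c_T$ reports unsatisfiability, and that
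\[
a_{t+1}=\op{addr}(c_t),\qquad
(c_{t+1},v_{t+1})=\delta(c_t,m_t(a_{t+1})),\qquad
\pi_{t+1,j}=i_j(t,a_{t+1}^{(j)})
\]
for all $j$, where $a^{(j)}$ is $a$ with bit $j$ flipped.

These conditions imply the transition rule. We have $m_{t+1}(a_{t+1})=v_{t+1}$ by definition. If $a$ first differs from $a_{t+1}$ in bit $j$, then $i_j(t+1,a)=\pi_{t+1,j}=i_j(t,a)$, and hence $m_{t+1}(a)=m_t(a)$. This argument is available in $\Sot(\beta)$. Substituting our definitions of $c_t$ and $m_t(a)$ for $\alpha$ in the soundness proof gives the first hypothesis of Lemma~\ref{lem:table}. The displayed equations also construct, row by row, a table $W$ that describes the actual run and passes all tests.

Let $\Lambda=\log(ST)$. Then $L=O(T)$, $b+l=O(\Lambda^2)$, $d=O(\Lambda^2)$ and $|U|=\poly(n,\Lambda)$. The test reads the initial content of a cell through one additional lookup in the input. Outside its lookups it has $O(\Lambda^4)$ gates. We derive its output by case analysis on $t$, evaluating the gates and lookups in each case. This gives $X=O(T\Lambda^4)+\poly(n,\Lambda)$. Since $\log|U|=O(\Lambda)$, Lemma~\ref{lem:table} gives cost $O(T\Lambda^6)+\poly(n,w,\log T)$. Finally, $\poly(n,w,\log T)$ is at most $O(T)$ plus a polynomial in the bit length $nw$ of the input. For the usual word size $w=O(\log(n+T))$, this is $O(T)+\poly(n)$.
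\end{proof}

Here and in all statements of this bound we make the standard word RAM assumption $w=O(\log(n+T))$. It does not restrict the memory that a run of $T$ steps can use.

The second encoding stores only occasional snapshots of the machine. The steps between snapshots are then verified at constant cost each.

\begin{lemma}\label{lem:small}
If a weakly provably sound solver reports unsatisfiability after $T$ steps, then $F$ has a \veripb refutation of cost $O(T)+\poly(S)$.
\end{lemma}

\begin{proof}
Let $B=(S\lceil\log T\rceil)^2$. Choose a power of two $L=O(T/B+1)$ with $(L-1)B\ge T$, letting the solver idle after it answers. Row $i$ of $W$ is the complete machine state $s_i$ at time $iB$, so $b=O(S\log S)$. The string $U$ contains $S$ and $B$ in unary.

Write $\op{Step}$ for the transition function on complete states. The test at $i$ checks that $s_0$ is initial, that $s_{L-1}$ reports unsatisfiability, and, if $i<L-1$, that $s_{i+1}=\op{Step}^B(s_i)$. Define $\alpha$ at time $t$ by $\op{Step}^{t\bmod B}(s_{\lfloor t/B\rfloor})$. The tests provably imply $\op{Run}^\alpha(F,S,(L-1)B)$, which gives the first hypothesis of Lemma~\ref{lem:table}. It remains to derive the test at cost $X=O(LB)+\poly(B)$.

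\paragraph{Certificates for $B$ steps.}
We describe $B$ steps from a state $s$ to a state $s'$ by a sequence of \emph{events}: one initial event per cell, then $B$ step events, then one final event per cell. An event records a control state, an address, a value read, a value written, and two event indices $\op{prev}$ and $\op{succ}$. It is thus a symbol from an alphabet $[V]$ with $V=\poly(B)$. The state $s$ consists of the values written by the initial events and the control state of the first step event. The state $s'$ consists of the values read by the final events and the control state of the first final event. We impose the following checks.
\begin{enumerate}
\item The initial and final events for cell $a$ have address $a$.
\item A step event with control state $c$ and read value $v$ has address $\op{addr}(c)$. The control state of the following event and the written value are given by $\delta(c,v)$.
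\item For a non-initial event $e$, the event $p=\op{prev}(e)$ satisfies $p<e$ and $\op{succ}(p)=e$. It has the same address as $e$, and writes the value that $e$ reads.
\end{enumerate}
The checks at $e$ inspect only the events $e$, $e+1$ and $\op{prev}(e)$. For an actual computation, a valid certificate is found in time $O(B)$.

In a valid certificate, $p=\op{prev}(e)$ is the latest event before $e$ with the same address. Otherwise, let $e'<e$ be the first event after $p$ with this address. It is not initial, since initial events come first and have distinct addresses. By induction $\op{prev}(e')=p$, so $\op{succ}(p)$ equals both $e'$ and $e$, a contradiction. Thus every read is correct, and a second induction shows $s'=\op{Step}^B(s)$. Both inductions have polynomial length and polynomial-time hypotheses, so $\Sot$ proves this.

\paragraph{Verifying all certificates.}
Let $\kappa$ be the counter for the test index, and let $f_e(i)$ be event $e$ in the certificate for the $B$ steps starting at $s_i$. For each of the $O(B)$ positions $e$, Lemma~\ref{lem:counter} gives a counter $\mu_e$ with clauses
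\begin{equation}\label{eq:events}
\lit{\kappa=i}\to\lit{\mu_e=f_e(i)}
\end{equation}
at cost $O(L+V)$. Obtain the bits of the events from these counters by multiplexing, and let $g_e$ be the output of a circuit for the checks at $e$. For every choice of symbols $v,v',v''$ that passes these checks, derive by evaluation
\begin{equation}\label{eq:tabulated}
\lit{\mu_e=v}\wedge\lit{\mu_{e+1}=v'}\wedge\lit{\mu_p=v''}\to g_e,
\end{equation}
where $p$ is the $\op{prev}$ field of $v$ and uninspected events are omitted. All these clauses together cost $\poly(B)$, independently of $L$.

For each $i$ and $e$, one local step from \eqref{eq:events} and \eqref{eq:tabulated} gives $\lit{\kappa=i}\to g_e$. The required instance of \eqref{eq:tabulated} is found by direct indexing. Case analysis gives every $g_e$ at total cost $O(LB)$. Fact~\ref{fact:cook} now derives $s'=\op{Step}^B(s)$ for the states described by the event bits. A last case analysis, costing $O(b+l)$ per case, identifies $s$ with $\op{row}(i)$ and, if $i<L-1$, identifies $s'$ with $\op{row}(i+1)$. The conditions on $s_0$ and $s_{L-1}$ are derived by evaluation. This proves the bound on $X$.

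Since $|U|=\poly(B)$, our choice of $B$ gives $(b+l)\log^2|U|=O(B)$. Lemma~\ref{lem:table} with $d=4$ yields cost $O(LB)+\poly(B)=O(T)+\poly(S,\log T)=O(T)+\poly(S)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:solvers}
Suppose that a solver with $S$ memory cells reports after $T$ steps that a CNF formula $F$ of size $n$ is unsatisfiable.
\begin{enumerate}
\item If the solver is provably sound and has word size $O(\log(n+T))$, then a \veripb refutation of $F$ can be written and checked in $O(T\log^6(ST))+\poly(n)$ word operations.
\item If it is weakly provably sound, and in particular if it is provably sound, then this can be done in $O(T)+\poly(S)$ word operations.
\item If the hypothesis of the second item holds with $\Sot(\alpha)$ in place of $\Tot(\alpha)$, then the bound $O(T)+\poly(S)$ is also achieved by a DRAT refutation with hints.
\end{enumerate}
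\end{theorem}

\begin{proof}
The first two items are Lemmas~\ref{lem:large} and~\ref{lem:small}. For the third, the witnessing theorem of \citet{Buss86} gives a polynomial-time oracle algorithm that, provably in $\Sot(\alpha)$, finds a violated condition of $\op{Run}^\alpha$ from a model of $F$. With the table of Lemma~\ref{lem:small}, it finds a failing test. Each query to $\alpha$ needs one row, so the algorithm and this test together read $q=\poly(S,\log T,\log B)$ rows. Enlarge $B$ to a polynomial in $S\log T$ with $B\ge q^2(b+l)$.

Use a separate lookup for every query. For each pair of lookups, derive by case analysis that equal addresses give equal outputs. This costs $O(q^2L(b+l))=O(LB)$. The answers thus form a partial function, which can replace the oracle, and Fact~\ref{fact:cook} derives that the test fails. The construction in Lemma~\ref{lem:small} derives that it passes. Only gates and clausal RUP steps have been used, and gate definitions are RAT steps.
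\end{proof}

\subsection{Speeding Up a Verified Logger}

One way to establish soundness is to verify a proof logger. The next result shows that the per-step overhead of that logger need not be paid.

\begin{corollary}\label{cor:speedup}
Suppose that polynomial-time functions assign to $F$ and each complete machine state $s$ a \veripb configuration $\Gamma(s)$ and a derivation. Suppose that, for some polynomial-time predicate $I(F,s)$, the theory $\Sot$ proves the following.
\begin{enumerate}
\item The initial state satisfies $I$, and its configuration has $\core=F$ and $\der=\emptyset$.
\item If $s$ satisfies $I$, then so does $\op{Step}(s)$, and the derivation leads from $\Gamma(s)$ to $\Gamma(\op{Step}(s))$. It keeps one lexicographic order loaded, on a list $\vec z$ determined by $F$. Unless $\vec z$ is empty, it deletes a core constraint only if that constraint can be rederived by redundance from the remaining core.
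\item If $s$ satisfies $I$ and reports unsatisfiability, then $\Gamma(s)$ contains $\bot$.
\end{enumerate}
Then every run of $T$ steps that reports unsatisfiability has a \veripb refutation that can be written and checked in $O(T)+\poly(S)$ word operations.
\end{corollary}

\begin{proof}
We show that the solver is weakly provably sound. Argue in $\Tot(\alpha)$, assuming $\op{Run}^\alpha$ and that $F$ is satisfiable. By induction every state satisfies $I$, so the derivations concatenate to a valid proof. Let $z^*$ be the least value of $\vec z$ in a model of $F$.

By $\Pi^b_1(\alpha)$ induction along this proof, no model of the core has $\vec z<z^*$. Only core deletions matter here, and their redundance witnesses turn a model of the smaller core into a model of the larger one without increasing $\vec z$.

By $\Sigma^b_1(\alpha)$ induction, some model of $\core\cup\der$ has $\vec z=z^*$. Suppose that such a model falsifies a newly added constraint. For a redundance step, the witness gives a model of the enlarged set with $\vec z\le z^*$, and equality follows from the previous paragraph. For a dominance step, it gives a model of the core with $\vec z<z^*$, which is impossible. The other rules preserve models. This contradicts the presence of $\bot$ at the end, so Theorem~\ref{thm:solvers} applies.
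\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that for solvers provably sound in $\Tot(\alpha)$, the polynomial cost of the correctness argument enters the cost of a \veripb refutation additively. What remains is a constant factor on the running time when the memory is small compared to it, and a fixed polylogarithmic factor in general. For dynamic symmetry handling and reuse of subproofs, a direct translation is linear in the cost of the log.

These are asymptotic results for CNF decision problems, with identifiers counted as single words. We have not implemented the constructions or formalized the soundness of a particular solver. The additive polynomials in Theorem~\ref{thm:solvers} come from general witnessing theorems and may be very large, whereas Theorem~\ref{thm:logs} uses only explicit small circuits and is the natural candidate for experiments.

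Because the order depends on the whole run, the proof is assembled after the search, and the checker may need memory proportional to its length. It remains open whether the same bounds are possible for proofs checked as a stream in small memory. Another question is whether the two bounds of Theorem~\ref{thm:solvers} can be combined into $O(T)+\poly(n)$.

\appendix
\section{Details on Counters and Selection}\label{app:gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
1. Derive $\lit{\kappa\le i}\to C$ for increasing $i$ by local steps.

2. Put $y_{R-1}=\ell_{R-1}$. For $i<R-1$, let $y_i$ equal $\ell_i$ if $\lit{\kappa\le i}$ holds and $y_{i+1}$ otherwise. Let $y=y_0$. Local steps derive $\neg\lit{\kappa\le i-1}\to(y\leftrightarrow y_i)$ for increasing $i$, and the required clauses follow.

3. Let $h_v$ be the disjunction of the literals $\lit{\kappa=i}$ with $f(i)=v$, and let $\mu=\op{first}(h_0,\dots,h_{V-1})$. Case analysis on $\kappa$ shows that the disjunction of all $h_v$ is true. Hence local steps give $\lit{\mu=v}\to h_v$ for every $v$, including the last. By multiplexing, define $y$ with
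\[
\lit{\kappa=i}\to\bigl(y\leftrightarrow\lit{\mu=f(i)}\bigr).
\]
For each $v$, one RUP step of cost $O(1+|f^{-1}(v)|)$ derives $\lit{\mu=v}\to y$. Indeed, $\lit{\mu=v}$ and $\neg y$ make $h_v$ true and all its disjuncts false. Case analysis on $\mu$ gives $y$, and the displayed clauses then give the result.

For the final statement, let $\lit{\kappa\le i}$ be $\neg\lex(i,\vec a)$ for $0\le i<2^l-1$, with $i$ written in binary. The comparators for $i-1$ and $i$, and the conjunction expressing $\vec a=i$, all scan $\vec a$ from right to left and keep one bit each. With $O(l)$ local steps we derive, for every position, which triples of these bits can occur. At the outputs this gives $\lit{\kappa\le i-1}\to\lit{\kappa\le i}$ and the equivalence of $\lit{\kappa=i}$ with the conjunction. At the two ends of the range, one comparator is replaced by a constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
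Add identity substitutions so that $r=q^2$ for an integer $q$.

\paragraph{A counter with short cuts.}
Write $f(j)=qf_1(j)+f_0(j)$ with $f_0(j),f_1(j)\in[q]$. Mapping $\kappa$ through $f_1$ and $f_0$ gives counters $\mu_1$ and $\mu_0$. For both, derive $\lit{\mu\le g}\to\lit{\mu\le g'}$ for all $g<g'$. This costs $O(q^2)=O(r)$. Define
\[
\lit{\nu\le qg+h}=\lit{\mu_1\le g-1}\vee\bigl(\lit{\mu_1\le g}\wedge\lit{\mu_0\le h}\bigr)
\qquad(g,h\in[q]).
\]
Now $\lit{\nu\le k}\to\lit{\nu\le k'}$ is a local step for \emph{any} $k<k'$. In particular $\nu$ is a counter. Let $s_k=\lit{\nu=k}$. Each clause $\lit{\kappa=j}\to s_{f(j)}$ is a local step.

For an interval $I=\{k,\dots,k'\}$, let $\lit{\nu\in I}=\lit{\nu\le k'}\wedge\neg\lit{\nu\le k-1}$. If $I\subseteq I'$, then $\lit{\nu\in I}\to\lit{\nu\in I'}$ has constant cost. Likewise, any partition of $[r]$ into $d$ intervals yields a counter with range $[d]$ at cost $O(d)$.

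\paragraph{Defining $\vec x'$.}
Suppose that the input $y$ is moved by $d\ge1$ of the substitutions. Partition $[r]$ into the $d$ corresponding singletons and at most $d+1$ gaps. Define $y'$ by multiplexing over this partition, with value $\sigma_k(y)$ on the singleton $\{k\}$ and value $y$ on each gap. This costs $O(d)$. Every instance of \eqref{eq:agree} then has constant cost, using the part that contains $k$.

\paragraph{Deriving $F(\vec x')$.}
Multiplex the literals $\op{ok}(\sigma_k)$ by $\nu$. Case analysis on $\kappa$ shows that the output is true, which gives $s_k\to\op{ok}(\sigma_k)$ for all $k$.

Let $K\in F$ be touched by $d\ge1$ substitutions, and partition $[r]$ into their singletons and the gaps between them. This partition refines that of every moved variable of $K$. On a gap $I$, all variables of $K$ are unchanged, so $K$ gives $\lit{\nu\in I}\to\lit{K(\vec x')}$ at cost $O(|K|)$. On a singleton $\{k\}$, the same follows from $s_k\to\op{ok}(\sigma_k)$ and \eqref{eq:agree}. Case analysis derives $K(\vec x')$ at total cost $O(d|K|)$. Summing over $K$ gives $O(\sum_k\|\sigma_k\|)$. Untouched clauses need no derivation.

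To construct these derivations, we must locate each requested index in the partition of the relevant variable. Group the requests by index and sweep through $0,\dots,r-1$, keeping one pointer per variable. This takes linear time.
\end{proof}

\end{document}
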